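\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\R}{\mathbb{R}}

\title{Computing a Nonnegative Matrix Factorization --- Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact {\em Nonnegative Matrix Factorization} (NMF) asks for a way to write a given nonnegative $n\times m$ matrix $M$ as a product of two nonnegative matrices with inner-dimension $r$. Arora, Ge, Kannan and Moitra proved that this takes polynomial time for each fixed $r$, and Moitra lowered the exponent from $O(r^2 2^r)$ to $O(r^2)$. Both proofs depend on putting the factorization into a lexicographic normal form.

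We give a short proof, with the better exponent, that needs no normal form. It has two steps:
\begin{enumerate}
\item A factorization exists if and only if a single $r\times r$ matrix $X$ makes $n+m$ small linear systems feasible, one for each row and each column of $M$. Arbitrary solutions of these systems fit together into a factorization. The proof is row reduction.
\item Cramer's rule turns this condition into one quantifier-free formula in the $r^2$ entries of $X$.
\end{enumerate}
The standard algorithm for such formulas then finds a factorization, or rules one out, in $2^{O(r^3)}(n+m)^{r^2+1}$ arithmetic operations.
\end{abstract}

\section{Introduction}

Let $M$ be an $n\times m$ matrix with nonnegative real entries. A {\em nonnegative factorization of inner-dimension $r$} is an identity $M=AW$ in which $A$ is $n\times r$, $W$ is $r\times m$, and both are entrywise nonnegative. The {\em Exact NMF} problem is to find one, given $M$ and $r$, or to report that there is none. Such factorizations serve to extract parts from data \cite{LS}, and the least possible $r$ governs the size of linear programs that describe a polytope \cite{Yan}.

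Cohen and Rothblum \cite{CR} observed that the problem is a system of polynomial inequalities in the $(n+m)r$ entries of $A$ and $W$. General algorithms for such systems \cite{Ren,BPR96} are exponential in the number of variables, and Vavasis \cite{Vav} proved the problem NP-hard when $r$ is part of the input. The main theorem of Arora, Ge, Kannan and Moitra \cite{AGKM} is that it can nevertheless be solved in time $(nm)^{O(r^2 2^r)}$. The whole difficulty is to make the number of variables depend on $r$ alone.

This is easy when $\rank(M)=r$, since $A$ and $W$ are then determined by an $r\times r$ change of basis. When $\rank(M)<r$, a column of $M$ may be a nonnegative combination of the columns of $A$ in many ways, and the same goes for rows. One may change the choices on either side, but changing them on both sides at once can destroy the identity $M=AW$.

The known algorithms for NMF respond by singling out a canonical choice. Arora et al.\ use lexicographically minimal bases and up to $2^r$ unknown linear maps on each side. They then prove that the assignment of maps to rows and columns is a geometric partition, and develop an algorithm to enumerate such partitions. Moitra \cite{Moi} avoids the partitions and obtains time $(2^r nm)^{O(r^2)}$. He updates $A$ and $W$ alternately until both have lexicographically first supports, and proves that such a stable factorization can be decoded from one submatrix of each factor. His algorithm guesses the ranks of the factors and the positions of these submatrices. It uses $2r^2$ variables and tests every decoded row against every decoded column.

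There is also a geometric route. Yannakakis's theorem \cite{Yan}, in its versions for nested polyhedra \cite{BFPS} and general cones \cite{GPT}, says that a factorization exists exactly when some projection of a slice of the cone lies between two given polyhedra. Gouveia, Robinson and Thomas \cite{GRT} used this to decide a special case of positive semidefinite rank. Shitov \cite{Shi} combined it with Renegar's algorithm for the first-order theory of the reals to recognize bounded positive semidefinite rank in polynomial time.\footnote{We describe \cite{Shi} from memory, so our comparison is with this route in general and not with the details of that paper. Our account of \cite{Moi} follows its arXiv version.} The route applies to NMF too. It rests on the factorization theorem, and hence on duality, and a direct encoding of the containments leads to alternating quantifiers.

\begin{question}\label{q}
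Can elementary linear algebra reduce the number of variables, with no canonical choices at all?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q} affirmatively, and obtain a short proof of the following.

\begin{theorem}\label{thm:intro}
Exact NMF can be solved deterministically with $2^{O(r^3)}(n+m)^{r^2+1}$ arithmetic operations and comparisons.
\end{theorem}

This gives the main theorem of \cite{AGKM} in full, even with the bound $O((nm)^{r^2 2^r})$ stated in their introduction. Indeed $n+m\le 2nm$, and for $nm\ge2$ the factor $2^{O(r^3)}$ is $O((nm)^{r^2 2^r-r^2-1})$. Theorem~\ref{thm:main} below includes their guarantees on bit complexity and rational approximation. Our running time also matches Moitra's bound.

The idea is to look for a product of three matrices,
\[
M \;=\; B\,X\,W, \qquad BX\ge 0,\qquad W\ge 0,
\]
in which $X$ is $r\times r$ and {\em the product $XW$ is known in advance}. It turns out that $XW$ can always be taken to be the reduced row echelon form $R$ of $M$, written with $r$ rows. Once $X$ is fixed, the conditions $XW=R$, $W\geq 0$ do not mention $B$, and the conditions $BR=M$, $BX\ge0$ do not mention $W$. So every row of $B$ and every column of $W$ can be chosen on its own, and associativity guarantees that the choices are compatible. No ties need to be broken and nothing is guessed.

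Several ingredients come from earlier work. The plan of reducing the number of real variables is from \cite{AGKM}. Taking rows that span the row space of $A$ as the variables, and applying Cramer's rule, is from \cite{Moi}. Our Structure Lemma can be read as a matrix form of Yannakakis's theorem: $X$ describes the slice and the projection, and the rows of $B$ are the dual multipliers. What we contribute is this formulation, its direct proof, and its use to separate the rows from the columns. Apart from textbook facts, we cite only the general algorithm for polynomial inequalities (Theorem~\ref{thm:bpr}) on which \cite{AGKM} also relies.

Section~\ref{sec:gen} contains the entire proof. We write $M_j$ for the $j$th column of $M$ and $M^i$ for its $i$th row. Inequalities between vectors or matrices are entrywise.

\section{General NMF}\label{sec:gen}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a nonnegative $n\times m$ matrix $M$ and an integer $r\geq1$, outputs a nonnegative factorization $M=AW$ of inner-dimension $r$ or correctly reports that none exists. It uses $2^{O(r^3)}(n+m)^{r^2+1}$ arithmetic operations and comparisons. The entries of $A$ and $W$ are given exactly, as rational functions of one real root of a univariate polynomial.

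If the entries of $M$ are rationals of at most $L$ bits, the algorithm takes $T=\poly(L)\,(2^r(n+m))^{O(r^2)}$ bit operations. Nonnegative rational matrices within $\delta$ of $A$ and $W$ in every entry can then be computed in time $\poly(T,\log 1/\delta)$.
\end{theorem}

Algebraic numbers cannot be avoided in the output, even for rational $M$ \cite{CKMSW}. No factorization exists if $\rank(M)>r$, so from now on we assume that $s=\rank(M)\le r$.

\subsection{Structure Lemma: Separating Rows from Columns}

\begin{lemma}[Structure Lemma]\label{lem:structure}
Let $R$ be any $r\times m$ matrix with the same row space as $M$. Then $M$ has a nonnegative factorization of inner-dimension $r$ if and only if there is a real $r\times r$ matrix $X$ for which each of the following $m+n$ systems is feasible:
\begin{align}
Xw&=R_j, & w&\ge 0 && \text{(one system for each $j\in[m]$)},\label{eq:col}\\
bR&=M^i, & bX&\ge 0 && \text{(one system for each $i\in[n]$)}.\label{eq:row}
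\end{align}
Moreover, if the columns of $W$ are any solutions of the systems \eqref{eq:col}, and the rows of $B$ are any solutions of the systems \eqref{eq:row}, then $M=(BX)W$ is such a factorization.
\end{lemma}

\begin{proof}
(``if'') The matrices $BX$ and $W$ are nonnegative, and $(BX)W=B(XW)=BR=M$.

(``only if'') Let $M=AW$ be a nonnegative factorization. Choose an $r\times r$ matrix $Y$ with the same row space as $A$. Then $YW$ has the same row space as $AW=M$, and hence as $R$. Two $r\times m$ matrices with the same row space differ by row operations, so $R=GYW$ for some invertible $G$. Put $X=GY$. This matrix still has the same row space as $A$, so $A=BX$ for some $B$. Now
\[
XW=R,\qquad W\ge0,\qquad BR=BXW=M,\qquad BX=A\ge0. \qedhere
\]
\end{proof}

We take $R$ to be the $s$ nonzero rows of the reduced row echelon form of $M$, followed by $r-s$ zero rows. If $j_1,\dots,j_s$ are the pivot columns, the equation $bR=M^i$ says precisely that $b_t=M^i_{j_t}$ for $t=1,\dots,s$. Write each equation as two inequalities. Then each system in \eqref{eq:col} and \eqref{eq:row} takes the form
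\[
Hy\ge h,
\]
with $r$ unknowns and at most $3r$ inequalities. The vector $h$ is constant, and every entry of $H$ is a constant or, up to sign, an entry of $X$.

\subsection{Eliminating the Linear Systems}

A feasible linear system has a basic solution. We include a proof of this standard fact, in a form that makes no assumption on the rank of $H$. By the {\em boundary equations} of $Hy\ge h$ we mean the equations $H^t y=h_t$, one for each inequality, together with $y_1=0,\dots,y_r=0$.

\begin{lemma}\label{lem:basic}
If $Hy\ge h$ is feasible, then some feasible point is the unique solution of $r$ boundary equations.
\end{lemma}

\begin{proof}
Take a feasible $y$ that satisfies as many boundary equations as possible. It suffices to show that these equations determine $y$. If they do not, they all hold on a line through $y$. Some coordinate varies along this line and so vanishes at exactly one of its points. Hence the line contains a point satisfying a boundary equation that $y$ does not. Let $y'$ be such a point nearest to $y$. Inequalities that are tight at $y$ are tight at $y'$, and no other inequality becomes tight before we reach $y'$. So $y'$ is feasible and satisfies more boundary equations than $y$, a contradiction.
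\end{proof}

Fix one of our systems and a set $S$ of $r$ of its boundary equations. There are at most $\binom{4r}{r}\le 2^{4r}$ such sets. Let $q_S$ be the determinant of these $r$ equations, and let $p_S$ be the vector of numerators in Cramer's rule, so that their solution is $p_S/q_S$ whenever $q_S\ne0$. Both $q_S$ and the entries of $p_S$ are polynomials in $X$ of degree at most $r$. Multiplying $H(p_S/q_S)\ge h$ by $q_S^2$, we see from Lemma~\ref{lem:basic} that the system is feasible if and only if some $S$ satisfies
\begin{equation}\label{eq:test}
q_S\ne 0 \qquad\text{and}\qquad q_S\,(Hp_S-q_S\,h)\ge 0 .
\end{equation}

Let $\Phi(X)$ be the conjunction, over the $n+m$ systems, of the disjunction over $S$ of \eqref{eq:test}. Lemma~\ref{lem:structure} now gives:

\begin{corollary}\label{cor:formula}
$M$ has a nonnegative factorization of inner-dimension $r$ if and only if $\Phi(X)$ holds for some real $X$. The formula $\Phi$ has $r^2$ variables and consists of $N\le(n+m)2^{4r}(3r+1)$ sign tests on polynomials of degree at most $2r+1$.
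\end{corollary}

\subsection{Solving the Formula}

We use the sampling algorithm of Basu, Pollack and Roy \cite{BPR96}; see \cite[Chapter 13]{BPR06}, in particular Theorem 13.22 and the algorithms that accompany it.

\begin{theorem}[Basu, Pollack and Roy]\label{thm:bpr}
Given $N$ real polynomials of degree at most $D\geq 2$ in $k$ variables, one can list all the sign vectors that they take on $\R^k$, each with a point that realizes it, in $N^{k+1}D^{O(k)}$ arithmetic operations and comparisons. Each point is given as $(g_1(\theta),\dots,g_k(\theta))/g_0(\theta)$, where $\theta$ is a real root of $f$, specified by the signs of the derivatives of $f$, and $f,g_0,\dots,g_k$ are univariate polynomials of degree $D^{O(k)}$. If the input coefficients are integers of at most $\tau$ bits, the output polynomials have integer coefficients and the algorithm takes $\poly(\tau)(ND)^{O(k)}$ bit operations.
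\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is as follows.
\begin{enumerate}
\item Row reduce $M$, and reject if an $(r+1)$st pivot appears. Otherwise form $R$ and $\Phi$.
\item Apply Theorem~\ref{thm:bpr} to the polynomials in $\Phi$, and reject if no listed sign vector satisfies $\Phi$. Otherwise let $X$ be the point given for one that does.
\item For each of the $n+m$ systems, read off from this sign vector a set $S$ that satisfies \eqref{eq:test}, and take the solution $p_S(X)/q_S(X)$. Assemble these solutions into $W$ and $B$, and output $A=BX$ and $W$.
\end{enumerate}
Correctness follows from Corollary~\ref{cor:formula} and the last sentence of Lemma~\ref{lem:structure}.

Row reduction takes $O(nmr)$ operations. Expanding the determinants in Step 1, and substituting for $X$ in Step 3, takes $2^{O(r^3)}$ operations per system. Evaluating $\Phi$ on a sign vector takes time linear in the length of that vector. So the total is within the bound for Step 2, which is
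\[
N^{r^2+1}(2r+1)^{O(r^2)}\;=\;2^{O(r^3)}(n+m)^{r^2+1}.
\]

Now let $M$ be rational. Row reduction takes polynomial time, and the entries of $R$ are ratios of $s\times s$ minors of $M$. Each polynomial in $\Phi$ involves only $O(r)$ entries of $R$ or $M$. After multiplication by a positive integer, it therefore has integer coefficients of $\poly(r,L)$ bits, and Theorem~\ref{thm:bpr} gives the bound $T$.

Finally, each output entry has the form $u(\theta)/v(\theta)$ with $v(\theta)\neq0$, where $u$, $v$ and $f$ are integer polynomials of degree and bit length at most $T$. Cauchy's root bound gives $|\theta|\le 2^{\poly(T)}$, and Liouville's inequality gives $|v(\theta)|\ge 2^{-\poly(T)}$. So $\poly(T)+\log(1/\delta)$ bits of $\theta$ determine the entry to within $\delta$. Univariate root isolation and bisection compute these bits in time $\poly(T,\log1/\delta)$ \cite[Chapter 10]{BPR06}. Replacing a negative approximation by $0$ only decreases its error.
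\end{proof}

The same proof recovers the faster algorithm of \cite{AGKM} for {\em simplicial factorization}, the case in which the rank of $M$ equals $r$.

\begin{corollary}
If $\rank(M)=r$, Exact NMF can be solved with $(nm)^{O(r^2)}$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Here $R$ has rank $r$, so $XW=R$ forces $X$ to be invertible. The $r$ equations of each system then determine its solution, and we may keep just that one set $S$ in each disjunction. This leaves $N=O(r(n+m))$ sign tests, and $r\le\min(n,m)$.
\end{proof}

\section*{Concluding Remarks}

The proof of the Structure Lemma uses no property of the nonnegative orthant. It remains valid when the rows of $A$ and the columns of $W$ are confined to arbitrary subsets of $\R^r$. Nonnegativity matters only in making the $n+m$ systems linear.

The factor $2^{O(r^3)}$, which is also present in Moitra's bound, comes from the $2^{O(r)}$ choices of $S$, and we do not know how to remove it. The exponent of $n+m$ is still quadratic in $r$, while the lower bound of \cite{AGKM} under the Exponential Time Hypothesis excludes only $o(r)$. Can these two be brought together?

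\end{document}
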